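\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Kt}{\widetilde{K}}

\begin{document}

\begin{center}
{\Large\textbf{A short proof of uniform ergodicity for\\ population-based Markov chain Monte Carlo}}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this paper we give a short proof of a theorem of Jasra, Stephens and Holmes: a population sampler with mutation and exchange moves is uniformly ergodic if one of its chains is, provided that the target of that chain dominates the others up to constants. Placed between two exact draws from the dominating target, an exchange move is bounded below by a multiple of a Gibbs update. These Gibbs updates commute, and their product is the joint target. The argument treats every population size at once, works directly from the definition of uniform ergodicity, and uses no theory of small sets. It gives an explicit rate and extends to samplers that exchange only neighbouring chains.\\
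\noindent\emph{Some key words}: Population Monte Carlo, Parallel tempering, Uniform ergodicity, Exchange move
\end{abstract}

\section{Introduction}

Markov chain Monte Carlo (MCMC) approximates a probability measure $\pi$ by running a chain that leaves it invariant. When $\pi$ is multimodal, or is spread over spaces of different dimension (Green, 1995), a single chain can remain in one region for a very long time. A common remedy is to run $N$ chains with related targets $\pi_1=\pi,\pi_2,\dots,\pi_N$ and let them exchange states (Geyer, 1991; Hukushima \& Nemoto, 1996). We consider the question of whether the population inherits the good behaviour of its best member.

\subsection{Population-based Markov chain Monte Carlo}

Jasra, Stephens \& Holmes (2007, Theorem 1) answered this question for uniform ergodicity: one uniformly ergodic chain suffices, if the other targets have bounded densities with respect to its target. Their proof starts from a minorization condition for that chain. It constructs a minorizing measure for $N=2$ by explicit integration, and then proceeds by induction on $N$, modifying the exchange weights at each stage. The details are given for a one-step minorization.

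We know of no other proof of the theorem in this generality; later results have different hypotheses or conclusions. Miasojedow et al.~(2013) obtain geometric ergodicity for random walk mutations. Surjanovic et al.~(2024) obtain uniform rates for the chain of interest, assuming exact draws from a reference distribution and efficient local exploration. Yu et al.~(2026) prove uniform ergodicity of a path-space exchange sampler with exact reference draws and weights bounded above and below. Forr\'e (2026) proves convergence of parallel tempering without small sets, but with no rate.

\subsection{Contribution and Structure of Paper}

Our proof compares a long run of the good chain with an exact draw from its target, rather than with a draw from a minorizing measure. The gain is that exact draws \emph{commute} with the mutation kernel. One sweep of exchanges then reduces, in a single line, to a multiple of the joint target, and the error of the comparison is handled by the triangle inequality. There is no minorizing measure to construct and no induction on the population size. Nor do we need the theorem that uniform ergodicity implies a minorization.

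The individual estimates are classical. The bound on the acceptance probability is the one for the independence sampler (Tierney, 1994; Mengersen \& Tweedie, 1996). It is also used by Jasra et al.~(2007), as is the device of bounding a power of a mixture below by one sequence of its components; see also Johnson et al.~(2013, Theorem 2). The final contraction argument is that of Dobrushin (1956). Viewing a hotter chain as an approximately exact source of proposals is familiar from the equi-energy sampler (Kou et al., 2006).

Section 2 describes the sampler and states the results. Section 3 gives an example and Section 4 a brief discussion. The proofs, which rely on no cited result, are in the Appendix.

\subsection{Notation}

Throughout, $(E,\mathcal{E})$ is a measurable space with a $\sigma$-finite measure $\lambda$, and test functions are bounded and measurable. We write $\mu(f)=\int f\,d\mu$, $\osc(f)=\sup f-\inf f$ and $\|\mu-\mu'\|_{TV}=\sup_A|\mu(A)-\mu'(A)|$.

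For kernels, $Kf(x)=\int K(x,dy)f(y)$ and $(KK')f=K(K'f)$. The relation $K\geq K'$ means that $Kf\geq K'f$ for all $f\geq0$; it is preserved by composition with a kernel on either side. A measure $\mu$ is identified with the constant kernel $(x,A)\mapsto\mu(A)$. For $x=x_{1:N}\in E^N$, the vector $x^{i\leftarrow v}$ is $x$ with $x_i$ replaced by $v$, and $x^{i\leftrightarrow l}$ is $x$ with $x_i$ and $x_l$ interchanged.

\section{Uniform Ergodicity of the Population}

\subsection{The Population MCMC Method}
\label{setup}

Let $N\geq2$, and let $\pi_1,\dots,\pi_N$ be probability measures on $E$ with positive $\lambda$-densities, denoted by the same symbols. Put $\pi^*=\pi_1\otimes\cdots\otimes\pi_N$. Given Markov kernels $K_i$ on $E$ with $\pi_iK_i=\pi_i$, the \emph{mutation} kernel $K_M=K_1\otimes\cdots\otimes K_N$ updates all coordinates independently. The \emph{exchange} kernel of chains $i$ and $l$ acts on $E^N$ by
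\begin{align*}
K_E^{(i,l)}f(x)&=a_{il}(x_i,x_l)f(x^{i\leftrightarrow l})+\{1-a_{il}(x_i,x_l)\}f(x),\\
a_{il}(u,v)&=\min\bigg\{1,\frac{\pi_i(v)\pi_l(u)}{\pi_i(u)\pi_l(v)}\bigg\}.
\end{align*}
The population kernel is
\[
\Kt=\tau K_M+(1-\tau)\sum_{i<l}\varepsilon_{il}K_E^{(i,l)},
\]
where $\tau\in(0,1)$ and the weights $\varepsilon_{il}$ are positive and sum to one. Since $\pi_i(u)\pi_l(v)a_{il}(u,v)$ is symmetric in $(u,v)$, each exchange is reversible with respect to $\pi^*$, and so $\pi^*\Kt=\pi^*$. Since $K_E^{(i,l)}=K_E^{(l,i)}$, the chains may be relabelled freely.

\subsection{Some Theory for Markov chains}

A Markov kernel $K$ with invariant probability measure $\pi$ is \emph{uniformly ergodic} if $\sup_x\|K^n(x,\cdot)-\pi\|_{TV}\leq C\gamma^n$ for some $C<\infty$, $\gamma\in(0,1)$ and all $n$ (Roberts \& Rosenthal, 2004).

Two elementary facts will be used. Firstly, a Markov kernel satisfies $\inf f\leq Kf\leq\sup f$, so it increases neither the supremum norm nor the oscillation. Secondly, for probability measures $\mu$ and $\mu'$,
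\begin{equation}
|\mu(f)-\mu'(f)|\leq\|\mu-\mu'\|_{TV}\qquad(0\leq f\leq1),
\label{tv}
\end{equation}
because $\mu(f)=\int_0^1\mu(f>t)\,dt$.

\subsection{Main Result}

\begin{theorem}
\label{main}
Suppose that, for some $j^*$, the kernel $K_{j^*}$ is uniformly ergodic and there are constants $\varrho_i\in(0,\infty)$ with $\pi_i\leq\varrho_i\pi_{j^*}$ on $E$ for all $i\neq j^*$. Then $\Kt$ is uniformly ergodic.

More precisely, label the chains so that $j^*=N$, put $c=\prod_{i<N}\varrho_i^{-1}$, and choose $m\geq1$ such that
\begin{equation}
\sup_{u\in E}\|K_N^m(u,\cdot)-\pi_N\|_{TV}\leq\frac{c}{4N}.
\label{choice}
\end{equation}
With $L=Nm+N-1$ and $p=\tau^{Nm}(1-\tau)^{N-1}\prod_{i<N}\varepsilon_{iN}$, we have
\[
\sup_{x\in E^N}\|\Kt^n(x,\cdot)-\pi^*\|_{TV}\leq(1-pc/2)^{\lfloor n/L\rfloor}\qquad(n\geq0).
\]
\end{theorem}

\begin{proof}This is given in the Appendix.\end{proof}

\noindent\emph{Remark} 1. The first assertion is Theorem 1 of Jasra et al.~(2007). They also assume that $\mathcal{E}$ is countably generated and that every $K_i$ is aperiodic and $\lambda$-irreducible. These assumptions play no part here; for $i\neq j^*$, $K_i$ may even be the identity. Only the exchanges involving $j^*$ need positive weight.

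\subsection{Two Variations}

Neither result in this subsection is needed for Theorem \ref{main}. The first shows that the argument also supplies minorization constants, when these are wanted.

\begin{prop}
\label{minor}
Suppose that $\pi_i\leq\varrho_i\pi_N$ for $i<N$, and that $K_N^m\geq\epsilon\nu$ for some $m\geq1$, $\epsilon>0$ and probability measure $\nu$. Define $L$ and $p$ from this $m$ as in Theorem \ref{main}, and put $\phi_i=\int\pi_i/(\varrho_i\pi_N)\,d\nu>0$. Then there is a probability measure $\nu^*$ on $E^N$ such that
\[
\Kt^L\geq p\,\epsilon^N\phi_1\cdots\phi_{N-1}\,\nu^*.
\]
\end{prop}

\noindent\emph{Remark} 2. The factor $p$ is the probability of selecting a prescribed sequence of moves. For $N=2$ the remaining factor is the constant $\epsilon^2\phi$ that Jasra et al.~(2007) derive and use in their variable selection example.

\medskip
The second result covers samplers in which only neighbouring chains are exchanged.

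\begin{prop}
\label{ladder}
Allow the weights $\varepsilon_{il}$ with $l>i+1$ to be zero. If $K_N$ is uniformly ergodic and there are constants $r_i\in(0,\infty)$ with $\pi_i\leq r_i\pi_{i+1}$ for $i<N$, then $\Kt$ is uniformly ergodic.
\end{prop}

Both propositions are proved in the Appendix.

\section{Example: Tempered Likelihoods}

Let $q$ be a positive prior density on $E$, which may be a union of spaces of different dimension, and let $h$ be a likelihood with $0<h\leq B<\infty$. Take $\pi_i=h^{\zeta_i}q/Z_i$, where $1=\zeta_1>\cdots>\zeta_N\geq0$ and $Z_i$ is the normalizing constant. For $i<l$ we have $\pi_i/\pi_l\leq B^{\zeta_i-\zeta_l}Z_l/Z_i$, so Theorem \ref{main} and Proposition \ref{ladder} apply whenever $K_N$ is uniformly ergodic.

In particular, if $\zeta_N=0$ and $K_N$ draws directly from the prior, then Theorem \ref{main} holds with $m=1$, $L=2N-1$ and $c=\prod_{i<N}Z_iB^{-\zeta_i}$. This is so whichever invariant kernels are used for the other chains, even if none of them can change dimension.

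\section{Discussion}

The good chain supplies nearly exact draws, and the exchanges turn these into draws from the other targets. All that is asked of the other mutation kernels is that they preserve their targets. Like the original proof, ours follows a single sequence of moves, whose probability is at least exponentially small in $N$. The resulting rate is therefore conservative, and should not be used to choose the population size.

\subsection*{Appendix: Proofs}

\begin{proof}[Proof of Theorem \ref{main}]
An $m$ satisfying (\ref{choice}) exists because $K_N$ is uniformly ergodic. Let $G_i$ be the kernel on $E^N$ that redraws coordinate $i$ from $\pi_i$ and fixes the others. Product kernels compose coordinate by coordinate, and $\pi_iK_i=\pi_i=K_i\pi_i$ as kernels. Hence the $G_i$ commute with each other and with $K_M$. Also $G_i^2=G_i$ and $G_1\cdots G_N=\pi^*$.

Put $S_i=K_E^{(i,N)}$, $P=K_M^m$ and $R=G_NPG_N$. Thus $R$ is the product kernel $P$ with its last factor $K_N^m$ replaced by $\pi_N$. We compare a sweep of the sampler with its idealized version:
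\[
W=PS_1PS_2\cdots PS_{N-1}P,\qquad V=RS_1RS_2\cdots RS_{N-1}R.
\]

\emph{Step 1: the idealized sweep.} For $i<N$ and $u,v\in E$, the assumption $\pi_i\leq\varrho_i\pi_N$ gives
\begin{equation}
\pi_N(v)a_{iN}(u,v)=\min\bigg\{\pi_N(v),\ \pi_i(v)\frac{\pi_N(u)}{\pi_i(u)}\bigg\}\geq\varrho_i^{-1}\pi_i(v).
\label{accept}
\end{equation}
If $g\geq0$ does not depend on $x_N$, then discarding the rejection term yields
\begin{equation}
G_NS_ig(x)\geq\int_E\pi_N(v)a_{iN}(x_i,v)\,g(x^{i\leftarrow v})\,\lambda(dv)\geq\varrho_i^{-1}G_ig(x).
\label{gibbs}
\end{equation}
Taking $g=G_Nf$ shows that $G_NS_iG_N\geq\varrho_i^{-1}G_iG_N$. Every $S_i$ in $V$ stands between two copies of $G_N$. Substituting this bound and commuting the factors, we obtain
\[
V\geq c\,P^NG_1\cdots G_N=c\,\pi^*.
\]

\emph{Step 2: the actual sweep.} For every $f:E^N\to[0,1]$ we have $|Pf-Rf|\leq c/(4N)$: integrate out the first $N-1$ coordinates, and apply (\ref{tv}) and (\ref{choice}) to the last. Replacing the $N$ copies of $P$ in $W$ by $R$, one at a time, therefore gives $|Wf-Vf|\leq c/4$. Moreover, $\Kt\geq\tau K_M$ and $\Kt\geq(1-\tau)\varepsilon_{iN}S_i$, so $\Kt^L\geq pW$. Consequently
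\begin{equation}
\Kt^Lf\geq pc\,\{\pi^*(f)-\tfrac14\}\qquad(0\leq f\leq1).
\label{lower}
\end{equation}

\emph{Step 3: contraction.} Applying (\ref{lower}) to $1-f$ and to $f$ gives, for all $x,y\in E^N$,
\[
\Kt^Lf(x)-\Kt^Lf(y)=1-\Kt^L(1-f)(x)-\Kt^Lf(y)\leq1-pc/2.
\]
By shifting and scaling, $\osc(\Kt^Lf)\leq(1-pc/2)\osc(f)$ for every bounded $f$. Finally, by invariance, $\pi^*(A)$ is the $\pi^*$-average of $\Kt^n\mathbb{I}_A$ for any measurable $A\subseteq E^N$, and so
\[
|\Kt^n(x,A)-\pi^*(A)|\leq\osc(\Kt^n\mathbb{I}_A)\leq(1-pc/2)^{\lfloor n/L\rfloor}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{minor}]
Put $\nu_N=\nu$ and, for $i<N$, let $\nu_i$ be the probability measure with $\nu$-density $\pi_i/(\phi_i\varrho_i\pi_N)$. Keep the notation above, except that $G_i$ now redraws coordinate $i$ from $\nu_i$. Then $P\geq\epsilon R$. By (\ref{accept}), $a_{iN}(u,v)\nu(dv)\geq\phi_i\nu_i(dv)$, so the calculation (\ref{gibbs}) gives $G_NS_iG_N\geq\phi_iG_iG_N=\phi_iG_NG_iG_N$. Hence
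\[
\Kt^L\geq pW\geq p\,\epsilon^NV\geq p\,\epsilon^N\phi_1\cdots\phi_{N-1}\,RG_1RG_2\cdots RG_{N-1}R.
\]
Composed coordinate by coordinate, the last product is the constant kernel $\nu^*=\bigotimes_{i=1}^N\nu_iK_i^{(N-i)m}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{ladder}]
We pass each fresh draw down the ladder, a device also used by Woodard et al.~(2009) and Yu et al.~(2026). In the proof of Theorem \ref{main}, take
\[
\varrho_i=r_i\cdots r_{N-1},\qquad S_i=K_E^{(N-1,N)}K_E^{(N-2,N-1)}\cdots K_E^{(i,i+1)}.
\]
Let $g_i\geq0$ depend only on $x_{1:i}$, and set $g_{k+1}=K_E^{(k,k+1)}g_k$ for $i\leq k<N$. Then $g_k$ depends only on $x_{1:k}$, so (\ref{gibbs}), for the pair $(k,k+1)$, gives $G_{k+1}g_{k+1}\geq r_k^{-1}G_kg_k$. Combining these inequalities, $G_NS_ig_i\geq\varrho_i^{-1}G_ig_i$.

Write $H_i=G_i\cdots G_N$ and take $g_i=H_{i+1}f$ with $f\geq0$. Since $R=PG_N$, we obtain $RS_iH_{i+1}\geq\varrho_i^{-1}H_iP$. The last factor of $V$ is $R=H_NP$, so applying this for $i=N-1,\dots,1$ gives $V\geq cH_1P^N=c\pi^*$. As $W$ is still a finite product of components of $\Kt$ with positive weights, $\Kt^L\geq pW$ for some $L\geq1$ and $p>0$. Steps 2 and 3 now apply with these constants.
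\end{proof}

\vspace{0.2in}
\centerline{REFERENCES}
\begin{list}{}{\setlength{\itemindent}{-0.3in}}
\item {\sc Dobrushin}, R. L.~(1956). Central limit theorem for nonstationary Markov chains I, II. {\it Theory Probab. Appl.} {\bf 1}, 65--80, 329--83.
\item {\sc Forr\'e}, P.~(2026). A direct route to Markov chain convergence via asymptotic equivalence with the target. arXiv:2608.03353.
\item {\sc Geyer}, C. J.~(1991). Markov chain Monte Carlo maximum likelihood. In {\it Computing Science and Statistics: Proceedings of the 23rd Symposium on the Interface}, 156--63.
\item {\sc Green}, P. J.~(1995). Reversible jump Markov chain Monte Carlo computation and Bayesian model determination. {\it Biometrika} {\bf 82}, 711--32.
\item {\sc Hukushima}, K. \& {\sc Nemoto}, K.~(1996). Exchange Monte Carlo method and application to spin glass simulations. {\it J. Phys. Soc. Japan} {\bf 65}, 1604--8.
\item {\sc Jasra}, A., {\sc Stephens}, D. A. \& {\sc Holmes}, C. C.~(2007). Population-based reversible jump Markov chain Monte Carlo. {\it Biometrika} {\bf 94}, 787--807. We refer to the version arXiv:0711.0186.
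\item {\sc Johnson}, A. A., {\sc Jones}, G. L. \& {\sc Neath}, R. C.~(2013). Component-wise Markov chain Monte Carlo: uniform and geometric ergodicity under mixing and composition. {\it Statist. Sci.} {\bf 28}, 360--75.
\item {\sc Kou}, S. C., {\sc Zhou}, Q. \& {\sc Wong}, W. H.~(2006). Equi-energy sampler with applications in statistical inference and statistical mechanics. {\it Ann. Statist.} {\bf 34}, 1581--1619.
\item {\sc Mengersen}, K. L. \& {\sc Tweedie}, R. L.~(1996). Rates of convergence of the Hastings and Metropolis algorithms. {\it Ann. Statist.} {\bf 24}, 101--21.
\item {\sc Miasojedow}, B., {\sc Moulines}, E. \& {\sc Vihola}, M.~(2013). An adaptive parallel tempering algorithm. {\it J. Comput. Graph. Statist.} {\bf 22}, 649--64.
\item {\sc Roberts}, G. O. \& {\sc Rosenthal}, J. S.~(2004). General state space Markov chains and MCMC algorithms. {\it Prob. Surveys} {\bf 1}, 20--71.
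\item {\sc Surjanovic}, N., {\sc Syed}, S., {\sc Bouchard-C\^ot\'e}, A. \& {\sc Campbell}, T.~(2024). Uniform ergodicity of parallel tempering with efficient local exploration. arXiv:2405.11384.
\item {\sc Tierney}, L.~(1994). Markov chains for exploring posterior distributions (with Discussion). {\it Ann. Statist.} {\bf 22}, 1701--62.
\item {\sc Woodard}, D. B., {\sc Schmidler}, S. C. \& {\sc Huber}, M.~(2009). Conditions for rapid mixing of parallel and simulated tempering on multimodal distributions. {\it Ann. Appl. Prob.} {\bf 19}, 617--40.
\item {\sc Yu}, J., {\sc Syed}, S., {\sc Hern\'andez-Lobato}, J. M. \& {\sc He}, J.~(2026). ENCORE: Exact non-equilibrium control with replica exchange for diffusion generation. arXiv:2610.02538.
\end{list}

\end{document}
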